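# A short complexity proof for a full-Newton step interior-point method for $P_*(\kappa)$-weighted linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chi, Gan, Gao and Chen gave an iteration bound for a full-Newton step interior-point method for the $P_*(\kappa)$-weighted linear complementarity problem, with search direction generated by $\varphi(t)=t-\sqrt t$. The method starts from a strictly feasible point with $x^0s^0>\omega$, where $\omega\ge0$ is the weight vector. We prove their bound, with the same hypotheses, fixed update parameter and constants, from two elementary lemmas. The proof follows the unscaled residual, as in Potra's work, and needs neither a proximity function nor the handicap of a rescaled matrix. It also covers weight vectors with zero entries, for which two steps of the published argument can fail.

**Keywords:** weighted linear complementarity problem; $P_*(\kappa)$-matrix; full-Newton step; algebraically equivalent transformation; iteration bound

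## 1. Introduction

Let $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $\omega\in\mathbb R^n_+$. The weighted linear complementarity problem (WLCP) asks for a solution of

$$s=Mx+q,\qquad xs=\omega,\qquad x\ge0,\quad s\ge0, \tag{1}$$

where $xs$ is the componentwise product. Potra [2] introduced it as a model for equilibrium problems. The case $\omega=0$ is the linear complementarity problem (LCP). We write

$$\mathcal F^0:=\{(x,s): s=Mx+q,\ x>0,\ s>0\}$$

for the set of strictly feasible points. We assume that $M$ is a $P_*(\kappa)$-matrix for some $\kappa\ge0$, which means that

$$u^TMu\ \ge\ -4\kappa\sum_{i:\,u_i(Mu)_i>0}u_i(Mu)_i\qquad\text{for all }u\in\mathbb R^n. \tag{2}$$

Interior-point methods (IPMs) for this matrix class go back to Kojima et al. [4]. Darvay [5] obtained new search directions from an algebraically equivalent transformation (AET) of the centering equation. The function $\varphi(t)=t-\sqrt t$ was used for linear optimization by Darvay et al. [6], and later for $P_*(\kappa)$-LCP [7]. Illés et al. [8] analyzed a whole class of such functions, and Lee and Yun [9] extended that analysis to infeasible methods. Ma et al. [10] recently gave a short analysis of a modified Newton step for $P_*(\kappa)$-LCP, as well as a bound with square-root dependence on $1+\kappa$. These works do not treat (1) with $\omega\neq0$.

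For weighted problems, Potra designed IPMs in the monotone case [2] and in the sufficient case [3]. Asadi et al. [11] studied a full-Newton step method for monotone WLCP with the classical direction, and Chi et al. [12,13] studied predictor-corrector schemes for $P_*(\kappa)$-WLCP. Chi, Gan, Gao and Chen [1] proposed the full-Newton step method for $P_*(\kappa)$-WLCP based on $t-\sqrt t$. Their main result, [1, Theorem 2], bounds its number of iterations. The proof, which is the only one we know of, computes the handicap of a nonsymmetrically scaled matrix. It then uses seven lemmas, two of which rest on [14], and an invariance theorem for a scaled proximity function.

This paper proves the same theorem from two lemmas, using no outside result. We keep $xs$ within a fixed multiple of $t$ of its target $\omega(t)$. This kind of neighborhood, and the lower bound on $\omega(t)$ that makes it work, are due to Potra [2,3]; see also [11]. Our contribution is to show that the direction of [1] preserves such a neighborhood with the constants of [1]. The point is that one estimate handles both the update of $t$ and the nonlinearity of the direction. Inequality (2) is applied only to $M$, so zero and positive weights need no separate treatment.

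Section 2 describes the method and Section 3 proves the two lemmas. Section 4 derives the iteration bound. Section 5 gives two examples concerning zero weights, and Section 6 concludes.

Products, quotients, roots and inequalities of vectors are componentwise. The all-ones vector is $e$, the Euclidean norm is $\|\cdot\|$, and $\min u$, $\max u$ are the smallest and largest entries of $u$. We put $\sigma:=1+4\kappa$.

## 2. The full-Newton step method

### 2.1. The path and the search direction

Fix $(x^0,s^0)\in\mathcal F^0$ with $c:=x^0s^0>\omega$. The method follows the targets

$$\omega(t):=(1-t)\omega+tc,\qquad 0<t\le1.$$

Given $(x,s)\in\mathcal F^0$ and a target $w>0$, put $v:=\sqrt{xs/w}$ and suppose that $v>e/2$. Linearizing $\varphi(xs/w)=\varphi(e)$ for $\varphi(t)=t-\sqrt t$ gives the system

$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=2\sqrt{xs}\;h,\qquad\text{where }\ h:=\sqrt w\,\frac{v(e-v)}{2v-e}. \tag{3}$$

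For $w=\omega(t)$ this is system (5) of [1], which is equivalent to the scaled system (8) there. The *full-Newton step with target $w$* leads to $(x^+,s^+):=(x+\Delta x,\,s+\Delta s)$.

### 2.2. The algorithm

> **Algorithm 1** ([1]).
>
> **Input:** $\varepsilon>0$, $\theta\in(0,1)$, and $(x^0,s^0)\in\mathcal F^0$ with $x^0s^0>\omega$.
>
> Set $(x,s):=(x^0,s^0)$ and $t:=1$.
>
> **While** $\|xs-\omega\|>\varepsilon$:
> 1. take the full-Newton step with target $\omega(t)$;
> 2. set $t:=(1-\theta)t$.

The input in [1] also includes a proximity condition on the starting point. It holds automatically because $x^0s^0=\omega(1)$.

With $t_j:=(1-\theta)^j$, the iterate $(x^{j+1},s^{j+1})$ comes from $(x^j,s^j)$ by the step with target $\omega(t_j)$. If $\|c-\omega\|\le\varepsilon$, no iteration is performed, so we assume from now on that $\varepsilon<\|c-\omega\|$.

## 3. Analysis of one iteration

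The first lemma bounds the error of a step with an arbitrary target. Its ingredients are standard: (4) is the basic $P_*(\kappa)$ estimate of [4, Lemma 3.4], and the identity behind (5) appears in [1,6]. We prove both.

**Lemma 1.** *Let $(x,s)\in\mathcal F^0$, $w>0$ and $v>e/2$. Then (3) has a unique solution, and*

$$\|x^+s^+-w\|\le\sqrt5\,\sigma\|h\|^2.$$

*If $x^+s^+>0$, then $(x^+,s^+)\in\mathcal F^0$.*

**Proof.** For any solution of (3), put $g:=(s\Delta x-x\Delta s)/(2\sqrt{xs})$. Then $\Delta x\Delta s=h^2-g^2\le h^2$. So (2) gives $\|h\|^2-\|g\|^2\ge-4\kappa\|h\|^2$, that is,

$$\|g\|^2\le\sigma\|h\|^2. \tag{4}$$

The same argument applied to the homogeneous system gives $g=0$, and hence $\Delta x=\Delta s=0$. Thus the square system (3) is nonsingular.

Let $\lambda:=(2v-e)/v^2$, so that $0<\lambda\le e$. From $xs=wv^2$ we get

$$xs+2\sqrt{xs}\,h=\frac{wv^2}{2v-e}=w+\frac{w(e-v)^2}{2v-e}=w+\lambda h^2. \tag{5}$$

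Adding $\Delta x\Delta s$ yields $x^+s^+-w=(e+\lambda)h^2-g^2$. This is a difference of two nonnegative vectors, so

$$\|x^+s^+-w\|^2\le\|(e+\lambda)h^2\|^2+\|g^2\|^2\le4\|h\|^4+\|g\|^4\le5\sigma^2\|h\|^4.$$

Finally, $s^+=Mx^++q$, and (5) gives $sx^++xs^+=xs+w+\lambda h^2>0$. Hence $x_i^+$ and $s_i^+$ cannot both be negative. If their product is positive, both are positive. $\square$

Now fix $\rho$ and $\theta$ with

$$0<\rho\le\frac{\min c}{\sigma},\qquad 0<\theta\le\frac{\rho}{2\rho+3\|c-\omega\|}, \tag{6}$$

and define

$$\mathcal N(t):=\{(x,s)\in\mathcal F^0:\ \|xs-\omega(t)\|\le\rho t/4\}.$$

Since $\omega\ge0$, for every $t\in(0,1]$ we have

$$\omega(t)\ge tc\ge\sigma\rho t\,e\ge\rho t\,e. \tag{7}$$

**Lemma 2.** *Assume (6). Let $t\in(0,1]$, $t_+:=(1-\theta)t$ and $(x,s)\in\mathcal N(t)$. Then the full-Newton step with target $w:=\omega(t_+)$ is well defined, and $(x^+,s^+)\in\mathcal N(t_+)$.*

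**Proof.** Write $xs-w=r+d$, where

$$r:=xs-\omega(t),\qquad d:=\omega(t)-w=\theta t(c-\omega)\ge0.$$

By (7), $xs\ge\frac34\omega(t)\ge\frac34w$. Thus $v\ge\frac{\sqrt3}2e$, and Lemma 1 applies. Since $r+d=w(v-e)(v+e)$, we have

$$\sqrt w\,h=-f(v)\,(r+d),\qquad f(z):=\frac{z}{(2z-1)(z+1)}=\frac1{2z+1-1/z}.$$

The function $f$ is positive and decreasing for $z>\frac12$. Also $f(1)=\frac12$ and $f(\frac{\sqrt3}2)=(1+1/\sqrt3)^{-1}<\frac23$.

If $v_i\ge1$, then $f(v_i)\le\frac12$. If $v_i<1$, then $f(v_i)<\frac23$ and $r_i\le r_i+d_i<0$. In both cases

$$\sqrt{w_i}\,|h_i|\le\tfrac23|r_i|+\tfrac12d_i.$$

Take norms, using $w\ge\sigma\rho t_+e$ from (7) and $3\theta\|c-\omega\|\le(1-2\theta)\rho$ from (6). This gives

$$\sqrt{\sigma\rho t_+}\,\|h\|\le\frac{\rho t}6+\frac{\theta t\|c-\omega\|}2\le\frac{\rho t}6+\frac{(1-2\theta)\rho t}6=\frac{\rho t_+}3.$$

Hence $\sigma\|h\|^2\le\rho t_+/9$, and Lemma 1 yields

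$$\|x^+s^+-w\|\le\frac{\sqrt5}9\rho t_+<\frac{\rho t_+}4.$$

By (7), this implies $x^+s^+\ge\frac34w>0$. So $(x^+,s^+)\in\mathcal F^0$ by Lemma 1. $\square$

## 4. Polynomial complexity

**Theorem 1.** *Let $M$ be a $P_*(\kappa)$-matrix, and let $(x^0,s^0)\in\mathcal F^0$ satisfy $c=x^0s^0>\omega\ge0$. If $\rho$ and $\theta$ satisfy (6), then Algorithm 1 is well defined and all its iterates are strictly feasible. It stops with $\|xs-\omega\|\le\varepsilon$ after at most*

$$\left\lceil\frac1\theta\log\frac{\rho/4+\|c-\omega\|}{\varepsilon}\right\rceil+1$$

*iterations.*

**Proof.** The first step has $v=e$ and $h=0$, so $(x^1,s^1)=(x^0,s^0)\in\mathcal N(t_0)$. By Lemma 2 and induction, $(x^{j+1},s^{j+1})\in\mathcal N(t_j)$ as long as the algorithm runs. Since $\omega(t_j)-\omega=t_j(c-\omega)$,

$$\|x^{j+1}s^{j+1}-\omega\|\le\Big(\frac\rho4+\|c-\omega\|\Big)t_j\le\Big(\frac\rho4+\|c-\omega\|\Big)\exp(-\theta j).$$

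The right side is at most $\varepsilon$ once $j\ge\theta^{-1}\log\big((\rho/4+\|c-\omega\|)/\varepsilon\big)$. $\square$

The main theorem of [1] follows from one choice of $\rho$. To state it, let $\chi_i:=1$ if $\omega_i>0$ and $\chi_i:=0$ otherwise. As in (15) and (25) of [1], define $\kappa'$ and $\beta$ by

$$1+4\kappa'=\frac{(1+4\kappa)\max c}{\min\{\chi\omega+(e-\chi)c\}},\qquad \beta=\left\|\frac{c-\omega}{\chi\omega+(e-\chi)\min c}\right\|.$$

**Theorem 2** ([1, Theorem 2]). *Let $M$ be a $P_*(\kappa)$-matrix, let $(x^0,s^0)\in\mathcal F^0$ satisfy $x^0s^0>\omega\ge0$, and let*

$$\theta=\theta_{\min}:=\frac{4-\sqrt2}{6+5\sqrt2\,\beta+8\beta\sqrt{1+(1+4\kappa')^2}}.$$

*Then Algorithm 1 finds $(x,s)\in\mathcal F^0$ with $\|xs-\omega\|\le\varepsilon$ in at most*

$$\left\lceil\frac1{\theta_{\min}}\log\frac{\dfrac{1+\sqrt{1+(1+4\kappa')^2}}{4+4(1+4\kappa')^2}\,\max(x^0s^0)+\|x^0s^0-\omega\|}{\varepsilon}\right\rceil+1$$

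*iterations.*

**Proof.** Put $K:=1+4\kappa'$, $R:=\sqrt{1+K^2}$ and $\rho:=(\max c)/K$. Since $\chi\omega+(e-\chi)c\le c$, we have $\rho\le(\min c)/\sigma$ and $K\ge1$.

Each denominator in the definition of $\beta$ is at most $\max c$, so $\|c-\omega\|\le\beta\max c\le\beta R\rho$. As $4-\sqrt2<\frac83$,

$$\theta_{\min}\le\frac{8/3}{6+8\beta R}\le\frac1{2+3\beta R}\le\frac\rho{2\rho+3\|c-\omega\|}.$$

Thus (6) holds. Moreover, $R^2=1+K^2\le K(1+R)$, so

$$\frac\rho4=\frac{\max c}{4K}\le\frac{1+R}{4R^2}\max c.$$

The claim now follows from Theorem 1. $\square$

We also recover [1, Corollary 1] for $\theta=\theta_{\min}$, the value for which it is derived there. The $t$-dependent parameter in (34) of [1] is not part of Theorem 2, and we do not analyze it.

**Corollary 1.** *Under the hypotheses of Theorem 2, the number of iterations is at most*

$$\left\lceil\big(3+(8+13\kappa')\beta\big)\log\frac{\frac{\max c}{2(1+4\kappa')}+\|c-\omega\|}{\varepsilon}\right\rceil+1.$$

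**Proof.** Since $R\le\sqrt2+4\kappa'$, we have

$$\frac1{\theta_{\min}}\le\frac25\big(6+13\sqrt2\,\beta+32\kappa'\beta\big)\le3+(8+13\kappa')\beta.$$

Apply Theorem 1 with $\rho=(\max c)/K$. $\square$

Theorem 1 also permits $\rho=(\min c)/\sigma$ together with

$$\frac1\theta=2+\frac{3(1+4\kappa)\|c-\omega\|}{\min c}.$$

Unlike $1/\theta_{\min}$, this quantity stays bounded when a positive weight tends to zero with $c$ fixed. For $\omega=0$ and $c$ a multiple of $e$, it equals $2+3(1+4\kappa)\sqrt n$. The resulting bound is of the same type as the one Potra [3] obtained for a different algorithm.

## 5. Two examples with zero weights

The examples below are not needed for the proofs. They show that two intermediate claims of [1] can fail when $\omega$ has a zero entry, although Theorem 2 remains true.

**Example 1.** The analysis in [1, Theorem 1] maintains the inequality $\delta\le\tau t$, where $\delta=\|(v-v^2)/(2v-e)\|$ and $\tau$ is a constant.

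Take $n=1$, $M=0$, $q=1$, $\omega=0$, $x^0=s^0=1$ and $\theta=\theta_{\min}$. Then $\Delta s=0$ at every step, and (5) gives $x^{j+1}\ge t_j$. At the next target we therefore have $v\ge(1-\theta)^{-1/2}$, and

$$\delta=\frac{v(v-1)}{2v-1}\ge\frac{(1-\theta)^{-1/2}-1}{2}>0.$$

This lower bound does not depend on $j$, while $\tau t_j\to0$. So the inequality fails during the run if $\varepsilon$ is small enough. The cause is the estimate $\|(c-\omega)/\omega(t_+)\|\le\beta$ in the proof of [1, Lemma 7], which here reads $1/t_+\le1$.

**Example 2.** In [1, Section 2.1], the matrix $\overline M=W^{-1/2}DMDW^{1/2}$ is stated to lie in $P_*(\kappa')$ for all $t\in(0,1]$. Here $W=\operatorname{diag}(\omega(t))$ and $D=\operatorname{diag}(\sqrt{x/s})$. Take

$$M=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad\omega=\begin{pmatrix}1\\0\end{pmatrix},\qquad x^0=s^0=2e,\qquad q=s^0-Mx^0.$$

Then $\kappa=0$ and $1+4\kappa'=4$. Applying (2) to $\overline M$ with $u=e$ shows that $\overline M\in P_*(\kappa')$ requires

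$$1+4\kappa'\ge\frac{\omega_1(t)}{\omega_2(t)}=\frac{1+3t}{4t}.$$

This fails for $t<1/13$, and no constant in place of $\kappa'$ works for all $t$.

## 6. Conclusions

We have proved the iteration bound of [1, Theorem 2], with its original constants, for every nonnegative weight vector and every strictly feasible start with $x^0s^0>\omega$. The proof consists of a quadratic error estimate for one step and the invariance of $\|xs-\omega(t)\|\le\rho t/4$. The quantities $\kappa'$ and $\beta$ play no role in that analysis and enter only in the final comparison of constants.
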